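# Newton's Method Trains Finite-Width Neural Networks to Spectral Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the regularized Newton and Gauss–Newton methods, applied to all parameters of a randomly initialized shallow neural network (NN) with analytic activation, reach errors that are exponentially small in a power of the width. The required width is polylogarithmic in the inverse accuracy $1/\varepsilon$. It depends neither on the number of samples nor on the smallest eigenvalue of the neural tangent kernel (NTK). With explicit schedules for the regularization parameter, Gauss–Newton needs $O(\log\log(1/\varepsilon))$ steps, and Newton's method with the exact Hessian needs $\exp(O((\log\log(1/\varepsilon))^2))$ steps. In particular, for every smooth target and every $q$, both methods bring a tanh network of width $N$ to error $N^{-q}$ in a number of steps that does not grow with $N$. For analytic targets, Gauss–Newton reaches error $\exp(-N^{\kappa})$, for some $\kappa>0$, in $O(\log N)$ steps. Conversely, for a range of scalings that includes the NTK scaling, gradient descent and Newton's method with constant regularization converge at best algebraically. The proofs rest on a data-independent change of parameters that makes a finite network linear up to an exponentially small error.

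## 1 Introduction

In scientific machine learning, second-order optimizers often reach errors several orders of magnitude below those of gradient descent [3, 4]. Riedl, Spiliopoulos and Sirignano [1] gave an explanation at infinite width. There, a Newton step with regularizer $\gamma$ multiplies the error along an NTK eigenvector with eigenvalue $\lambda$ by $\gamma/(\gamma+\lambda)$, so a small $\gamma$ removes the spectral bias. At finite width $N$, however, their analysis requires $\gamma$ to be at least a negative power of $N$, and their error bound is never smaller than order $N^{-1/4}$. This leaves two questions open. Does Newton's method remove the spectral bias of a finite network? And does it attain the exponentially small errors that such a network can represent?

We answer both questions for the network studied in [1],

$$
f^N_\theta(x)=\frac1{N^\beta}\sum_{i=1}^N c^i\sigma(w^i\cdot x+\eta^i),\qquad \theta^i=(c^i,w^i,\eta^i)\in\mathbb R^{d+2},\tag{1}
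$$

with analytic $\sigma$, bounded initial weights and $\beta\in[1/2,1]$. Let $\rho$ be any probability measure on $X=[-1,1]^d$, let $y\in L^2(\rho)$, and set

$$
L^N(\theta)=\tfrac12\|y-f^N_\theta\|_\rho^2 .\tag{2}
$$

This covers empirical losses on any number of samples as well as population losses. All parameters are updated by full steps,

$$
\theta_{k+1}=\theta_k+z_k,\qquad \Big(\frac{\gamma_k}{N^{2\beta-1}}\mathrm{Id}+\mathcal H_k\Big)z_k=-\nabla_\theta L^N(\theta_k).\tag{3}
$$

Newton's method uses $\mathcal H_k=\nabla^2_\theta L^N(\theta_k)$. The Gauss–Newton method uses $\mathcal H_k=\int\nabla_\theta f^N_{\theta_k}(\nabla_\theta f^N_{\theta_k})^\top d\rho$. The choice $\mathcal H_k=0$ is gradient descent.

**Contributions.**

- *Linearization up to an exponentially small error.* A change of parameters that depends only on the initialization turns (1) into its own linearization, up to an exponentially small remainder (Theorem 2).
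- *Convergence at polylogarithmic width.* With explicit schedules $(\gamma_k)$, both methods reach accuracy $\varepsilon$ once $N^{1-\beta}$ exceeds the norm of the target times a power of $\log(1/\varepsilon)$. Nothing is assumed about $\rho$ or the NTK spectrum (Theorem 3).
- *Spectral accuracy without spectral bias.* All frequencies up to a power of $N$ are learned with the same schedule. Smooth targets are learned to any polynomial accuracy in a bounded number of steps (Corollary 6). The bounds carry over to the test error (Corollary 7).
- *A lower bound.* For $\beta<3/4$, gradient descent and the constant-$\gamma$ method of [1] converge at best algebraically, for every fixed teacher network (Theorem 9).

**Organization of the paper.** Section 2 states the assumptions and results, and Section 3 discusses their limitations. The proofs are in Appendix A.

**Related works.**

*Second-order methods for wide networks.* The closest works are [1] and its extension to physics-informed networks [2]. Both fix $\gamma$ and the number of steps, and compare with the infinite-width limit at a rate polynomial in $1/N$. Fast rates for Gauss–Newton and natural gradient methods are known when a Gram matrix of the Jacobian has a positive smallest eigenvalue [5–8]. The required width, output scale or initial accuracy then depends polynomially on this eigenvalue. For the NTK of the networks considered here, it decays faster than any power of the sample size. Polylogarithmic width suffices for classification with a margin [11], with a number of steps polynomial in $1/\varepsilon$.

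*Spectral accuracy.* Exponential approximation rates for shallow networks are classical [12]. Ming and Yu [13, 14] prove spectral convergence for random feature methods, where the hidden layer is frozen and training is a linear problem. We do not improve these approximation rates. The new point is that spectral accuracy is reached by the non-convex training of all weights.

*Ideas used in the proofs.* The factorization in Theorem 2 is an approximate form of the range invariance condition from inverse problems [15, 16]. That the nonlinearity of an ill-conditioned model lies mostly in its parameterization was observed for sloppy models [17]. The stability of polynomials under random sampling is taken from [18], and the use of the block-diagonal part of the Hessian from [1]. Recursive non-monotone schedules have been used, for a different purpose, for gradient descent step sizes [19].

**Notation.** We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$ and $|\cdot|$ for the Euclidean norm. For $u=(u^i)_{i=1}^N\in\mathbb R^{N(d+2)}$ we set

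$$
\|u\|^2=\frac1N\sum_i|u^i|^2,\qquad \|u\|_\infty=\max_i|u^i|.
$$

Primes denote derivatives. Operator norms and adjoints on parameter space refer to $\|\cdot\|$. Unless stated otherwise, the constants $C,C_0,C_1$ depend only on $d$, $\sigma$ and the law of $c^i_0$. The value of $C$ may change between occurrences.

## 2 Convergence analysis of Newton's method at finite width

### 2.1 Assumptions

**Assumption 1.**

- **A1.** The activation $\sigma:\mathbb R\to\mathbb R$ extends to a bounded holomorphic function on a strip around $\mathbb R$.
- **A2.** The initial parameters $\theta_0^i$ are i.i.d. The hidden weights $v^i_0=(w^i_0,\eta^i_0)$ are uniform on $\Omega=[-W,W]^{d+1}$, where $W\ge1$. The output weight $c^i_0\in[-1,1]$ is independent of $v_0^i$, symmetric, and not almost surely zero.

This is assumed throughout. Both tanh and the sigmoid satisfy A1. In comparison, [1] needs less regularity of $\sigma$ and draws the hidden weights from a law with full support.

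We measure the size of a target through the classes

$$
\mathcal F(V)=\Big\{x\mapsto\int_\Omega\sigma(w\cdot x+\eta)\,d\nu(w,\eta)\;:\;\|\nu\|_{\mathrm{TV}}\le V\Big\}.
$$

The class $\mathcal F(V)$ contains every teacher network, of any width, with hidden weights in $\Omega$ and output weights of $\ell^1$-norm at most $V$.

### 2.2 Linearization of the NN function

The results involve a small parameter $b$ and a polynomial degree $D$, subject to

$$
N\ge b^{-16},\qquad b^{-1/(d+7)}\ge C_0W,\qquad D:=\lfloor b^{-1/(d+6)}\rfloor ,\tag{4}
$$

where $C_0$ is a sufficiently large constant.

**Theorem 2 (Linearization by a change of parameters).** *Assume (4). There is an event $\mathcal E$, determined by $\theta_0$, with $\mathbb P(\mathcal E)\ge1-e^{-D}$, on which the following holds. There is a polynomial map $\Phi$ of parameter space with $\Phi(0)=0$ and $\Phi'(0)=\mathrm{Id}$ such that, whenever $\|u\|_\infty\le b^2$, we have $\|\Phi''(u)\|\le1/b$ and*

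$$
\sup_{x\in X}\big|f^N_{\theta_0+u}(x)-f^N_{\theta_0}(x)-\nabla_\theta f^N_{\theta_0}(x)\cdot\Phi(u)\big|\le N^{1-\beta}e^{-D/(C_1W)} .
$$

The usual NTK linearization [9, 10] takes $\Phi(u)=u$ and has an error quadratic in $u$. By Theorem 2, every loss (2) is, up to an exponentially small error, a convex quadratic composed with one and the same near-identity map. This quadratic may be arbitrarily ill-conditioned.

### 2.3 Convergence at finite width

Given a norm bound $V$ and an accuracy $\varepsilon\in(0,V]$, put

$$
b=\Big(\frac V{N^{1-\beta}}\Big)^{1/8},\qquad m=10+\frac{2\log(V/\varepsilon)}{\log(1/b)} .\tag{5}
$$

For $h\in\{2,4,8,\dots\}$ and real $n>0$, we define finite lists of regularizers. Both lists below are empty if $n\le h$. Otherwise they are the concatenations

$$
\begin{aligned}
\Gamma_{\mathrm N}(h,n)&=\big(\Gamma_{\mathrm N}(h,n-h),\ b^{\,n-h-3},\ \Gamma_{\mathrm N}(2h,n)\big),\\
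\Gamma_{\mathrm{GN}}(h,n)&=\big(b^{\,n-h-3},\ \Gamma_{\mathrm{GN}}(2h,n)\big).
\end{aligned}\tag{6}
$$

Newton's method is run with $(\gamma_0,\dots,\gamma_{K-1})=\Gamma_{\mathrm N}(2,m)$. Gauss–Newton is run with $\Gamma_{\mathrm{GN}}(2,m)$, that is, with $\gamma_k=b^{\,m-3-2^{k+1}}$ for as long as $2^{k+1}<m$.

**Theorem 3 (Convergence at polylogarithmic width).** *Let $V\ge N^{1/2-\beta}$ and $0<\varepsilon\le V$, and assume that*

$$
N^{1-\beta}\ \ge\ V\,\Big(W\big(C_0+\log(V/\varepsilon)\big)\Big)^{8(d+7)} .\tag{7}
$$

*Then (4) holds. On the event $\mathcal E$, the following is true simultaneously for all $\rho$ and all $y$ such that $\|y-y^\circ\|_\rho\le\varepsilon$ for some $y^\circ\in\mathcal F(V)$. For both methods, every matrix in (3) is positive definite, $\|\theta_k-\theta_0\|_\infty\le10b^4$ for all $k\le K$, and*

$$
\|y-f^N_{\theta_K}\|_\rho\le2\varepsilon .
$$

*The number of steps satisfies*

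$$
K\le\log_2m\quad\text{for Gauss–Newton},\qquad K\le m^{\log_2m}\quad\text{for Newton's method}.
$$

For example, fix $W$, $\beta<1$ and a teacher $y\in\mathcal F(V)$ with $V\ge1$, and set

$$
\kappa=\frac{1-\beta}{17(d+7)} .
$$

For large $N$, condition (7) allows every $\varepsilon\in[\exp(-N^\kappa),1]$. If $\varepsilon=N^{-q}$, then $m$, and hence $K$, stays bounded as $N\to\infty$.

**Remark 4 (Why the schedule is not monotone).** A step with a very small regularizer resolves many modes but leaves a Taylor remainder. This remainder is small in parameter space, yet it can be far larger than the accuracy just gained. It can also make the Hessian indefinite on a scale far above the current regularizer. By Theorem 2, the remainder is merely a displacement within the same quadratic problem. Removing it is therefore a copy of the original task in which the initial distance has roughly been squared. This is the role of the call with $2h$ in (6). Gauss–Newton ignores the indefinite term and can aim at the final accuracy immediately. Newton's method approaches it in stages.

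**Remark 5 (The width condition).** The linear dependence on $V$ in (7) cannot be improved by any method that keeps the output weights bounded. Such networks satisfy $|f^N_\theta|\le CN^{1-\beta}$, whereas for $\sigma\not\equiv0$ the class $\mathcal F(V)$ contains constants of size $V/C$. In the mean-field scaling $\beta=1$, the theorem covers targets of small norm.

### 2.4 Spectral accuracy and uniformity in the frequency

Condition (7) is polynomial in $W$, so the range of the initial weights may grow with the width. This gives access to general smooth targets.

**Corollary 6.** *Let $\sigma=\tanh$, $\beta<1$ and $W=N^\kappa$. Fix $Y\ge1$ and let $N$ be large. With probability at least $1-\exp(-N^\kappa)$, the following holds for all $\rho$. Suppose that $y(x)=\int e^{\mathrm i\omega\cdot x}d\hat y(\omega)$ on $X$ with $|\hat y|(\mathbb R^d)\le Y$, and that*

$$
|\hat y|\big(\{\|\omega\|_1>W/2\}\big)+4Ye^{-W}\le\varepsilon\le1 .
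$$

*Then Theorem 3 applies with $V=4YW$ and $m\le10+\frac{18\log(1/\varepsilon)}{(1-\beta)\log N}$. In particular:*

1. *Targets with frequencies $\|\omega\|_1\le N^\kappa/2$ are learned to error $8Y\exp(-N^\kappa)$, by a schedule that does not depend on the frequencies.*
2. *Every fixed $y\in C^\infty(\mathbb R^d)$ is learned to error $N^{-q}$ for large $N$, by either method, in a number of steps bounded in terms of $q$ and $\beta$ alone.*
3. *Every fixed $y$ that is real analytic near $X$ is learned to error $\exp(-N^{\kappa/3})$ for large $N$. Gauss–Newton needs at most $\log_2N$ steps.*

**Corollary 7 (Test error).** *In Theorem 3, suppose that $\sup_X|y-y^\circ|\le\varepsilon$ and that $\rho$ is the empirical measure of $M$ independent uniform points of $X$. Let $n=\lceil CW\log(WN^{1-\beta}/\varepsilon)\rceil$ and $M\ge Cn^{2d+1}$. Then, outside a further event of probability $e^{-n}$, we have $\|y-f^N_{\theta_K}\|_{L^2(X)}\le C\varepsilon$.*

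**Remark 8 (Linear PDEs).** The proof of Theorem 3 uses the form of a neuron only through the holomorphy bound (9) below. Let $\mathcal L$ be a linear differential operator of order $r$ with bounded coefficients, and let $\chi\in C^r(X)$. Then $W^{-r}\mathcal L[\chi\,\sigma(w\cdot x+\eta)]$ also satisfies (9). Theorem 3 therefore holds for the physics-informed loss of [2] as well. One replaces $f^N_\theta$ and $\mathcal F(V)$ by their images under $f\mapsto W^{-r}\mathcal L(\chi f)$, and the constants then depend on $\mathcal L$ and $\chi$.

### 2.5 A lower bound for gradient descent and constant regularization

**Theorem 9.** *Let $\sigma=\tanh$, let $\rho$ be uniform on $X$, and fix $\beta\in[1/2,3/4)$, $W$, $V$ and $\gamma>0$. Run (3) with $\gamma_k\equiv\gamma$, as Newton's method, as Gauss–Newton, or as gradient descent. For gradient descent assume the stability condition $\gamma\ge C_0$.*

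*There are $\kappa_0>0$ and $C$, depending also on these fixed quantities, such that for large $N$, every $y\in\mathcal F(V)$ and every $1\le K\le\exp(N^{\kappa_0})$,*

$$
\mathbb P\Big(\min_{k\le K}\|y-f^N_{\theta_k}\|_\rho\ge(NK)^{-C}\Big)\ge1-N^{-\kappa_0}.
$$

The obstruction is the high-frequency part of the random initial function, which these methods cannot remove in time. It is present even for $y=0$.

Theorems 3 and 9 give the following step counts for the same network, initialization and teacher, with $\kappa_1=\min(\kappa,\kappa_0)$.

| Method | Error $N^{-q}$ | Error $\exp(-N^{\kappa_1})$ |
|---|---|---|
| Gradient descent, or constant $\gamma$ | at least $N^{q/C-1}$ | at least $\exp(N^{\kappa_1}/C)$ |
| Newton with (6) | $O(1)$ | $\exp(O(\log^2N))$ |
| Gauss–Newton with (6) | $O(1)$ | $O(\log N)$ |

## 3 Conclusions and limitations

Second-order training of a finite network is not limited by the distance to the infinite-width limit. With a suitable regularization schedule it reaches spectral accuracy, uniformly over data distributions. With a constant regularizer, the spectral bias persists.

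**Limitations.** The analysis covers one hidden layer, analytic activations, bounded initial weights and exact arithmetic. Gaussian initialization is not covered. The parameters stay close to their initial values, so the results do not describe feature learning. The exponent in (7) grows linearly with $d$ and has not been optimized, and the resulting widths are not practical ones. We do not know whether the step count for the exact Hessian is optimal, or whether Theorem 9 extends to $\beta\ge3/4$.

## Appendix A. Proof details for the main results in Section 2

Throughout we assume (4). By taking $C_0$ large, we may assume that $b$ is as small, and $D$ as large, as the constants require.

### A.1 Auxiliary technical results

**Reduction to $\beta=1$.** For $v=(w,\eta)$, let $a(v)\in L^2(\rho)$ be the function $x\mapsto\sigma(w\cdot x+\eta)$. For $u=\theta-\theta_0$ put

$$
F(u)=\frac1N\sum_ic^ia(v^i)=N^{\beta-1}f^N_\theta .
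$$

Replace $y,V,\varepsilon$ by $N^{\beta-1}$ times their values, and let $L(u)=\frac12\|y-F(u)\|^2_\rho$. Gradients and Hessians with respect to $\|\cdot\|$ are $N$ times the Euclidean ones. Multiplying (3) by $N^{2\beta-1}$ therefore gives

$$
(\gamma\,\mathrm{Id}+J^*J+S)z=J^*r,\qquad J=F'(u),\quad r=y-F(u).\tag{8}
$$

For Newton's method, $S=\nabla^2L(u)-J^*J$, which is block-diagonal with one block per neuron. For Gauss–Newton, $S=0$. We use these units everywhere except in Section A.5.

**Polynomial approximation.** By A1, the map $a$ is holomorphic on the following set, and

$$
\|a(v)\|_\rho\le C\quad\text{whenever }|\operatorname{Re}v_j|\le4W\text{ and }|\operatorname{Im}v_j|\le1/C\text{ for all }j .\tag{9}
$$

We use Bernstein's theorem [21, Ch. 8], applied in each variable. Let $0<t\le1$. Suppose that a Hilbert-space-valued function of $k\le d+1$ variables is holomorphic and bounded by $1$ on the product of the Bernstein ellipses with parameter $1+t$. Then its Chebyshev coefficient of index $\alpha$ has norm at most $2^k(1+t)^{-|\alpha|}$. On the product of the ellipses with parameter $1+t/2$, truncation at degree $n$ in each variable therefore has error at most

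$$
Ct^{-k}e^{-tn/C}.\tag{10}
$$

Let $p=(D+1)^{d+1}$. Let $\Psi(v)\in\mathbb R^p$ be the vector of tensor Legendre polynomials of degree at most $D$ in each variable, orthonormal for the uniform probability measure on $\Omega$. Set

$$
\delta=e^{-D/(C_1W)} .
$$

By (4), $D/W\ge b^{-1/((d+6)(d+7))}$. Hence $\delta$ is smaller than any fixed power of $b$.

**Lemma 10.** *There is a linear map $A:\mathbb R^p\to L^2(\rho)$ such that $a-A\Psi$ and its first two derivatives have norm at most $\delta^4$ on $2\Omega$.*

*Proof.* Apply (10) to $a(3W\,\cdot)$ with $t=1/(CW)$ and $n=D$. In the variable $v$, the smaller product of ellipses contains a polydisc of radius $1/C$ around each point of $2\Omega$. Cauchy's estimates bound the error and its first two derivatives by $CW^{d+1}e^{-D/(CW)}$. Since $W\le1/b$, this is at most $\delta^4$ for a suitable $C_1$. ∎

The normalized Legendre polynomial of degree $j$ has supremum $\sqrt{2j+1}$. Hence

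$$
\sum_\alpha\sup_\Omega\Psi_\alpha^2=p^2,
$$

and in particular $|\Psi|\le p$ on $\Omega$. By Markov's inequality, each partial derivative increases the supremum on $\Omega$ of a polynomial of this degree by a factor of at most $D^2$. By the extremal property of Chebyshev polynomials, passing to the $b^2$-neighborhood of $\Omega$ costs a factor of at most $\exp((d+1)\sqrt2\,Db)\le C$.

On this neighborhood, and for $|c|\le2$, the first two derivatives of $(c,v)\mapsto c\Psi(v)$ are therefore bounded by

$$
\Lambda:=CpD^4\le\frac{C}{bD}.\tag{11}
$$

In particular, any fixed multiple of $\Lambda$ is at most $1/b$.

**The moment map.** Define

$$
\mathcal M(u)=\frac1N\sum_ic^i\Psi(v^i)\in\mathbb R^p,\qquad T=\mathcal M'(0).
$$

**Lemma 11.** *With probability at least $1-e^{-D}$,*

$$
\frac1N\sum_i(c_0^i)^2\,\Psi(v^i_0)\Psi(v^i_0)^\top\succeq\tfrac12\mathbb E[(c_0^1)^2]\,\mathrm{Id}\qquad\text{and}\qquad|\mathcal M(0)|\le\frac{pD}{\sqrt N}.\tag{12}
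$$

*Proof.* We use the matrix Chernoff inequality [20, Thm. 5.1.1]. It concerns independent positive semidefinite $p\times p$ matrices of norm at most $B$ whose sum has mean $\mu\,\mathrm{Id}$. It states that the sum dominates $\frac\mu2\mathrm{Id}$, except with probability $pe^{-\mu/(8B)}$.

Here $B=p^2/N$, so the first bound fails with probability at most $p\,e^{-N/(Cp^2)}$. By Hoeffding's inequality, $|\mathcal M_\alpha(0)|\le D\sup_\Omega|\Psi_\alpha|/\sqrt N$ for all $\alpha$, except with probability $2pe^{-D^2/2}$. Since $N/p^2\ge D^2$, the two failure probabilities sum to at most $e^{-D}$. ∎

Let $\mathcal E$ be the event (12). We work on $\mathcal E$ from now on.

### A.2 Proof of Theorem 2

The $c$-component of $(T^*\xi)^i$ is $\xi\cdot\Psi(v^i_0)$, and $|c^i_0|\le1$. Hence (11) and the first bound in (12) give

$$
|\xi|/C\le\|T^*\xi\|\le\Lambda|\xi|\qquad(\xi\in\mathbb R^p).\tag{13}
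$$

Thus $T^+=T^*(TT^*)^{-1}$ is a right inverse of $T$ with $\|T^+\|\le C$. Define

$$
\Phi(u)=u+T^+\big(\mathcal M(u)-\mathcal M(0)-Tu\big).
$$

Then $\Phi(0)=0$, $\Phi'(0)=\mathrm{Id}$ and $\mathcal M(u)=\mathcal M(0)+T\Phi(u)$.

On the convex set $\mathcal U=\{\|u\|_\infty\le b^2\}$, the bound (11) gives

$$
|\mathcal M''(u)[z,\tilde z]|\le\frac\Lambda N\sum_i|z^i||\tilde z^i|\le\Lambda\|z\|\|\tilde z\|.
$$

Therefore

$$
\|\Phi''(u)\|\le1/b,\qquad\|\Phi'(u)-\mathrm{Id}\|\le\|u\|/b\qquad(u\in\mathcal U).\tag{14}
$$

Put $\tilde F=A\mathcal M$ and $\tilde J=AT$. Then we have the exact identity

$$
\tilde F(u)=\tilde F(0)+\tilde J\,\Phi(u).\tag{15}
$$

By Lemma 10 and the same Cauchy–Schwarz estimate, $F-\tilde F$ and its first two derivatives are bounded by $C\delta^4$ on $\mathcal U$. By (9), $F$ and its first two derivatives are bounded by $C$. In particular, $\|\tilde J-F'(0)\|\le C\delta^4$ and $\|\tilde J\|\le C$. It follows that

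$$
\|F(u)-F(0)-F'(0)\Phi(u)\|_\rho\le\delta .
$$

The map $\Phi$ and the constants do not depend on $\rho$. Taking $\rho$ to be a point mass proves the theorem. ∎

We record two further consequences of this construction.

**Lemma 12.**

*(a) For $u\in\mathcal U$ and $\zeta\in L^2(\rho)$,*
$$\|F'(u)^*\zeta\|_\infty\le C\Lambda\big(\|F'(u)^*\zeta\|+\delta^3\|\zeta\|_\rho\big).$$

*(b) If $y^\circ=\int_\Omega a\,d\nu$ with $\|\nu\|_{\mathrm{TV}}\le1$, then there is $\phi^\circ$ with*
$$\|\phi^\circ\|\le Cp\big(\|\nu\|_{\mathrm{TV}}+DN^{-1/2}\big),\qquad\|y^\circ-\tilde F(0)-\tilde J\phi^\circ\|_\rho\le\delta .$$

*Proof.* (a) With $\xi=A^*\zeta$, we have $\tilde F'(u)^*\zeta=\mathcal M'(u)^*\xi=\Phi'(u)^*T^*\xi$. Its $\|\cdot\|_\infty$-norm is at most $\Lambda|\xi|$ by (11). Its $\|\cdot\|$-norm is at least $|\xi|/C$ by (13) and (14). Replacing $\tilde F$ by $F$ changes the block of each neuron by at most $C\delta^4\|\zeta\|_\rho$.

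(b) Take $\phi^\circ=T^+\big(\int\Psi\,d\nu-\mathcal M(0)\big)$. Then $\tilde F(0)+\tilde J\phi^\circ=\int A\Psi\,d\nu$. Now apply (12) and Lemma 10. ∎

### A.3 One step in the new parameters

Assume $\|y\|_\rho\le1$. Define the convex quadratic $Q$ and its Hessian $H$ by

$$
Q(\phi)=\tfrac12\|y-\tilde F(0)-\tilde J\phi\|^2_\rho,\qquad H=\tilde J^*\tilde J .
$$

Then $\|H\|\le C$. The next lemma identifies a step of (8) with a perturbed proximal step for $Q$.

**Lemma 13.** *Let $\|u\|_\infty\le b^3$ and $\gamma\ge\delta$. Put $\phi=\Phi(u)$ and $g=\nabla Q(\phi)$. For Newton's method, assume also that $\|g\|\le b^2\gamma$.*

*Then the matrix in (8) is positive definite. There is a self-adjoint $P$ with*

$$
\|P-\mathrm{Id}\|\le Cb\qquad\text{and}\qquad\|P-\mathrm{Id}\|\le\frac Cb\Big(\|u\|+\frac{\|g\|}\gamma+\delta\Big)\tag{16}
$$

*such that, with $s=-(H+\gamma P)^{-1}g$, the solution $z$ of (8) satisfies*

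$$
\|z\|\le2\|s\|+\delta,\qquad\|z\|_\infty\le(\|s\|+\delta)/b .\tag{17}
$$

*If moreover $\|s\|\le b^4$, then*

$$
\Phi(u+z)=\phi+s+R,\qquad\|R\|\le\|s\|^2/b+\delta .\tag{18}
$$

*Proof.* Let $E=\Phi'(u)$. By (15), $\frac12\|y-\tilde F\|_\rho^2=Q\circ\Phi$. At $u$, this function has gradient $E^*g$ and Hessian $E^*HE+\langle g,\Phi''(u)[\cdot,\cdot]\rangle$. Comparing $F$ with $\tilde F$ gives

$$
\|J^*r+E^*g\|\le\delta^3,\qquad\|J^*J-E^*HE\|\le\delta^3,\qquad\|S\|\le\|g\|/b+\delta^3 .
$$

For both methods, $\|S\|\le2b\gamma$. The matrix in (8) equals $E^*(H+\gamma P)E$, where

$$
P=(E^*)^{-1}\big(\mathrm{Id}+\gamma^{-1}(J^*J-E^*HE+S)\big)E^{-1}.
$$

By (14), $\|P-\mathrm{Id}\|\le C(\|u\|/b+\|S\|/\gamma+\delta^2)$. This proves (16) and positive definiteness.

Solving (8) gives $\|Ez-s\|\le C\delta^3/\gamma\le C\delta^2$. Hence

$$
\|z\|\le(1+Cb)\|s\|+C\delta^2 ,\tag{19}
$$

which implies the first bound in (17).

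Next, put $\zeta=r-Jz$. Then $(\gamma\,\mathrm{Id}+S)z=J^*\zeta$, and so

$$
r=\big(\mathrm{Id}+J(\gamma\,\mathrm{Id}+S)^{-1}J^*\big)\zeta .
$$

It follows that $\|\zeta\|_\rho\le\|r\|_\rho\le C$. We also have $\|J^*\zeta\|\le2\gamma\|z\|$. Since $S$ is block-diagonal, Lemma 12(a) yields

$$
\|z\|_\infty\le\frac2\gamma\|J^*\zeta\|_\infty\le C\Lambda(\|z\|+\delta^2).
$$

Together with (11) and (19), this proves the second bound in (17).

If $\|s\|\le b^4$, then $u+z\in\mathcal U$. Taylor's theorem and (14) give $\|\Phi(u+z)-\phi-Ez\|\le\|z\|^2/(2b)$. Now (18) follows from (19). ∎

**Lemma 14.** *In the setting of Lemma 13, let $\bar\phi$ be any point and put*

$$
\varrho=(1+Cb)\big(\|\phi-\bar\phi\|+\|\nabla Q(\bar\phi)\|/\gamma\big).
$$

*Then*

$$
\|s\|\le\varrho,\qquad\|\phi+s-\bar\phi\|\le\varrho,\qquad\|\nabla Q(\phi+s)\|\le\gamma\varrho ,
$$

*and $Q(\phi+s)\le Q(\bar\phi)+\gamma\|\phi-\bar\phi\|^2$.*

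*Proof.* The operator $Z=(H+\gamma P)^{-1}H$ is self-adjoint for the inner product defined by $P$, and its spectrum lies in $[0,1]$. By (16), both $Z$ and $\mathrm{Id}-Z$ have norm at most $1+Cb$. The first two bounds then follow from

$$
s=-Z(\phi-\bar\phi)-(H+\gamma P)^{-1}\nabla Q(\bar\phi).
$$

The third follows from $\nabla Q(\phi+s)=-\gamma Ps$, after enlarging $C$. Finally, $s$ minimizes $Q(\phi+s)+\frac\gamma2\langle Ps,s\rangle$. Comparing with the step $\bar\phi-\phi$ gives the last bound. ∎

### A.4 Proof of Theorem 3

The condition $V\ge N^{1/2-\beta}$ means that $N\ge b^{-16}$. Condition (7) means that

$$
b^{-1/(d+7)}\ge W\big(C_0+\log(V/\varepsilon)\big).
$$

So (4) holds. In the units of Section A.1,

$$
V=b^8,\qquad\varepsilon^2=b^{m+6},\qquad\|y\|_\rho\le1 .
$$

Moreover, $m\le10+2b^{-1/8}$ and $m\log(1/b)=10\log(1/b)+2\log(V/\varepsilon)$, while

$$
D/W\ge\tfrac12b^{-1/((d+6)(d+7))}\big(C_0+\log(V/\varepsilon)\big).
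$$

For small $b$ we therefore have

$$
2m\sqrt b\le1,\qquad\delta\le b^{3m}.\tag{20}
$$

Call a run *admissible* if every step satisfies all hypotheses of Lemma 13, including $\|s\|\le b^4$. Define its *cost* as $\sum_k(\|s_k\|+\delta)$. By (17) and (18), an admissible run of cost $\ell$ moves $u$ by at most $\ell/b$ in $\|\cdot\|_\infty$, and moves $\Phi(u)$ by at most $2\ell$ in $\|\cdot\|$.

The next proposition says that the schedule turns closeness to a point with small gradient into a small gradient.

**Proposition 15.** *Let $h\in\{2,4,8,\dots\}$ with $h<2m$, and let $0<n\le m$. Suppose that $u$ and a point $\bar\phi$ satisfy*

$$
\|u\|_\infty+10b^{h+2}\le b^3,\qquad\|\Phi(u)-\bar\phi\|\le2b^{h+4},\qquad\|\nabla Q(\bar\phi)\|\le(2+h\sqrt b)\,b^n .\tag{21}
$$

*Starting from $u$, run Newton's method with $\Gamma_{\mathrm N}(h,n)$ or Gauss–Newton with $\Gamma_{\mathrm{GN}}(h,n)$. Let $\phi_{\mathrm{end}}$ be the image under $\Phi$ of the last iterate. Then:*

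- *(a) the run is admissible and has cost at most $10b^{h+3}$;*
- *(b) $\|\nabla Q(\phi_{\mathrm{end}})\|\le4b^n$;*
- *(c) if $n>h$, then $Q(\phi_{\mathrm{end}})\le Q(\bar\phi)+100\,b^{n+h+5}$.*

*Proof.* By (20), $\|\nabla Q(\bar\phi)\|\le3b^n$. Since $\|H\|\le C$,

$$
\|\nabla Q(\Phi(u))\|\le3b^n+Cb^{h+4}\le4b^{\min(n,h)}.\tag{22}
$$

If $n\le h$, the run is empty and (22) proves the claim. This covers all $h\ge m$. We proceed by downward induction on $h$, and may assume $h<n\le m$. We treat Newton's method first.

*Step 1: Stages.* Let $t=\lceil n/h\rceil-1$ and $n_i=n-(t-i)h$ for $0\le i\le t$. Then $0<n_0\le h$, $n_t=n$ and $t\le m$. Unrolling (6) shows that the run consists of $t$ stages. Stage $i$ is one step with $\gamma=b^{n_i-h-3}$, followed by a sub-run with $\Gamma_{\mathrm N}(2h,n_i)$.

We show by induction on $i$ that, at the start of stage $i$, the current point $\phi$ satisfies

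$$
\|\nabla Q(\phi)\|\le4b^{n_i-h},\qquad\|\phi-\bar\phi\|\le\big(2+(i-1)\sqrt b\big)b^{h+4}\le3b^{h+4}.\tag{23}
$$

Within the same induction we prove the following cost bounds. The first step of stage $i$ costs at most $4b^{h+4}+\delta$ if $i<t$, and at most $4b^{h+3}+\delta$ if $i=t$. Each sub-run costs at most $10b^{2h+3}$. By (20), these allowances add up to at most

$$
(4+Cmb)\,b^{h+3}\le10b^{h+3}.\tag{24}
$$

This will give (a). For $i=1$, (23) follows from (21) and (22).

*Step 2: The first step of stage $i$.* By (21) and (24), the current iterate has $\|\cdot\|_\infty$-norm at most $b^3$. Also $\gamma\ge b^m\ge\delta$, and (23) gives $\|\nabla Q(\phi)\|\le4b^3\gamma\le b^2\gamma$. So Lemma 13 applies.

Since $h\ge2$, we have

$$
\frac{\|\nabla Q(\bar\phi)\|}\gamma\le3b^{\,n-n_i+h+3}\le\begin{cases}3b^{h+5},&i<t,\\3b^{h+3},&i=t.\end{cases}
$$

Lemma 14 then gives $\|s\|\le4b^{h+4}$ for $i<t$, and $\|s\|\le4b^{h+3}$ for $i=t$. These are the claimed costs, and in both cases $\|s\|\le b^4$.

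Put $\bar\phi_i=\phi+s$. By (18) and (20), the image of the new iterate is within distance

$$
16b^{2h+5}+\delta\le2b^{2h+4}
$$

of $\bar\phi_i$. By Lemma 14,

$$
\|\nabla Q(\bar\phi_i)\|\le(1+Cb)\big(3b^{n_i+1}+(2+h\sqrt b)b^n\big)\le(2+2h\sqrt b)\,b^{n_i}.
$$

*Step 3: The sub-run.* The last two displays are the second and third conditions of (21) for $(2h,n_i,\bar\phi_i)$. The first condition holds because, by (24), the cost incurred so far plus $10b^{2h+3}$ is at most $10b^{h+3}$.

By the induction on $h$, the sub-run is admissible and costs at most $10b^{2h+3}$. It ends at a point $\phi_+$ with

$$
\|\nabla Q(\phi_+)\|\le4b^{n_i},\qquad\|\phi_+-\bar\phi_i\|\le2b^{2h+4}+20b^{2h+3}\le21b^{h+5}.\tag{25}
$$

If $i<t$, Lemma 14 and (25) give

$$
\begin{aligned}
\|\phi_+-\bar\phi\|&\le(1+Cb)\Big(\big(2+(i-1)\sqrt b\big)b^{h+4}+3b^{h+5}\Big)+21b^{h+5}\\
&\le(2+i\sqrt b)\,b^{h+4}.
\end{aligned}
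$$

Since $n_i=n_{i+1}-h$, this proves (23) for stage $i+1$.

*Step 4: The last stage.* For $i=t$, (25) gives (b). Lemma 14 gives $Q(\bar\phi_t)\le Q(\bar\phi)+9b^{n+h+5}$. By convexity and (25),

$$
Q(\phi_{\mathrm{end}})\le Q(\bar\phi_t)+\|\nabla Q(\phi_{\mathrm{end}})\|\,\|\phi_{\mathrm{end}}-\bar\phi_t\|\le Q(\bar\phi_t)+84b^{n+h+5}.
$$

This proves (c).

*Step 5: Gauss–Newton.* The run consists of stage $t$ alone, with sub-run $\Gamma_{\mathrm{GN}}(2h,n)$. The distance bound in (23) holds by (21). The gradient bound in (23) was used only to verify $\|g\|\le b^2\gamma$, which Gauss–Newton does not require. Steps 2–4 therefore apply unchanged. ∎

*Proof of Theorem 3.* Lemma 12(b), together with $N^{-1/2}\le b^8$ and (11), gives a point $\phi^\circ$ with

$$
\|\phi^\circ\|\le b^7,\qquad 2Q(\phi^\circ)\le(\varepsilon+\delta)^2 .
$$

Let $\bar\phi$ minimize $Q(\phi)+\frac12b^{m-6}\|\phi\|^2$. Comparison with $\phi^\circ$ yields

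$$
2Q(\bar\phi)+b^{m-6}\|\bar\phi\|^2\le(\varepsilon+\delta)^2+b^{m+8}\le2\varepsilon^2=2b^{m+6}.
$$

Hence $\|\bar\phi\|\le2b^6$ and $\|\nabla Q(\bar\phi)\|=b^{m-6}\|\bar\phi\|\le2b^m$. Thus (21) holds with $u=0$, $h=2$ and $n=m$.

By Proposition 15(a), all matrices are positive definite and $\|u_k\|_\infty\le10b^4$. By Proposition 15(c),

$$
2Q(\Phi(u_K))\le2\varepsilon^2+200b\,\varepsilon^2\le3\varepsilon^2 .
$$

Therefore $\|y-F(u_K)\|_\rho\le\sqrt3\,\varepsilon+\delta\le2\varepsilon$.

It remains to count the steps. There are fewer than $\log_2m$ values $h\in\{2,4,\dots\}$ with $h<m$, and Gauss–Newton takes one step for each. For Newton's method, let $K(h,n)$ be the length of $\Gamma_{\mathrm N}(h,n)$. The decomposition into stages gives

$$
1+K(h,n)\le(1+t)\max_i\big(1+K(2h,n_i)\big),\qquad 1+t\le m .
$$

Hence $K(2,m)\le m^{\log_2m}$. ∎

### A.5 Proofs of Corollaries 6 and 7

In this section we use the original units.

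*Proof of Corollary 6.* For real $t$,

$$
\int_{\mathbb R}\tanh'(t+\eta)\,e^{-\mathrm i\eta}\,d\eta=\frac{\pi}{\sinh(\pi/2)}\,e^{\mathrm it},
$$

and the prefactor exceeds $1$. Let $|t|\le W/2$. Since $\tanh'(\tau)\le4e^{-2|\tau|}$, restricting the integral to $|\eta|\le W$ changes it by at most $4e^{-W}$. Integration by parts writes the restricted integral as the integral of $\tanh(t+\eta)$ against a measure on $[-W,W]$. This measure does not depend on $t$ and has total variation at most $2+2W\le4W$.

Now set $t=\omega\cdot x$ for $\|\omega\|_1\le W/2$, integrate against $\hat y$, and take real parts. This produces $y^\circ\in\mathcal F(4YW)$ with $\sup_X|y-y^\circ|\le\varepsilon$.

With $V=4YW$ we have $\log(V/\varepsilon)\le2W$. The right-hand side of (7) is therefore $O(W^{16(d+7)+1})$, while $N^{1-\beta}=W^{17(d+7)}$. So (7) holds for large $N$. For large $N$ we also have $D\ge W$ and $\log(1/b)\ge\frac19(1-\beta)\log N$. These give the probability and the bound on $m$.

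Statement 1 is immediate. For statement 2, multiply $y$ by a smooth cutoff equal to $1$ on $X$. The Fourier transform then decays faster than any power, so $\varepsilon=N^{-q}/2$ is allowed for large $N$. For statement 3, use a cutoff of Gevrey order $2$. The Fourier transform is then at most $C_y\exp(-|\omega|^{1/2}/C_y)$, so $\varepsilon=\frac12\exp(-N^{\kappa/3})$ is allowed, and $m\le N$. ∎

*Proof of Corollary 7.* The trained weights satisfy $|c^i|\le2$ and $v^i\in2\Omega$. Hence $f^N_{\theta_K}-y^\circ$ is holomorphic in $x$, and bounded by $CN^{1-\beta}$, for $|\operatorname{Im}x_j|\le1/(CW)$. By (10), it is uniformly within $\varepsilon$ on $X$ of a polynomial $\pi$ of degree at most $n$ in each variable. Theorem 3 gives $\|\pi\|_\rho\le4\varepsilon$.

Apply the matrix Chernoff inequality to the Legendre basis on $X$, as in Lemma 11. It shows that $\|\pi\|_{L^2(X)}\le C\|\pi\|_\rho$ for all such polynomials simultaneously, except with probability

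$$
(n+1)^d\exp\big(-M/(8(n+1)^{2d})\big)\le e^{-n}.
$$

The triangle inequality completes the proof. ∎

### A.6 Proof of Theorem 9

Constants may now depend on $\beta,W,V,\gamma$. We use the units of Section A.1 and choose

$$
b=N^{-(3/4-\beta)/10}.
$$

Then (4) holds for large $N$. Choose $\kappa_0>0$ so that $N^{\kappa_0}\le\sqrt D$ for large $N$. Then $\log(NK)\le2\sqrt D$. Since $\delta=e^{-D/C}$, the number $\delta$ is smaller than any fixed power of $1/(NK)$.

Lemma 12(b) with $y^\circ=y$ gives $\phi^\circ$ with

$$
\|\phi^\circ\|\le r_0:=N^{\beta-1}/b=N^{-1/4}b^9,\qquad\|\nabla Q(\phi^\circ)\|\le C\delta .
$$

Write $\phi_k=\Phi(u_k)$ and $g_k=\nabla Q(\phi_k)$.

*Step 1: Comparison with a linear iteration.* Let $\Pi=\gamma\,\mathrm{Id}$ for gradient descent, and $\Pi=H+\gamma\,\mathrm{Id}$ for the other two methods. Let $B=\mathrm{Id}-\Pi^{-1}H$. Taking $C_0\ge\|H\|$, we have $0\preceq B\preceq\mathrm{Id}$ in all cases. Hence

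$$
\|HB^j\|=\|\Pi(\mathrm{Id}-B)B^j\|\le\frac C{j+1}.\tag{26}
$$

We claim that $\ell_k:=\sum_{j\le k}(\|g_j\|+\delta)\le r_0/b$ for all $k\le K$. This holds for $k=0$. Suppose that it holds for some $k<K$, so that in particular $\ell_k\le b^8$.

For the two second-order methods, Lemma 13 applies successively to the steps $j\le k$. Indeed, $\|s_j\|\le C\|g_j\|$, so (17) gives $\|u_j\|\le C\ell_k$ and $\|u_j\|_\infty\le C\ell_k/b\le b^3$.

For gradient descent, $z_j=\gamma^{-1}J^*r=-\gamma^{-1}\Phi'(u_j)^*g_j+O(\delta^3)$. The same bounds on $u_j$ then follow from Lemma 12(a).

We now use (16) and (18) in the first case, and (14) with Taylor's theorem in the second. In both cases we obtain

$$
\phi_{j+1}-\phi^\circ=B(\phi_j-\phi^\circ)+R_j,\qquad\|R_j\|\le C\ell_k\|g_j\|/b+C\delta\qquad(j\le k).\tag{27}
$$

Summing over $j$ gives

$$
\sum_{j\le k}\|R_j\|\le Cr_0^2/b^3+CK\delta\le\Delta:=b^{14}N^{-1/2}.\tag{28}
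$$

Unroll (27), and use (26) together with $g_j=H(\phi_j-\phi^\circ)+O(\delta)$. This yields

$$
\ell_{k+1}\le C(1+\log K)(r_0+\Delta)+CK\delta\le C\sqrt D\,r_0\le r_0/b .
$$

The claim follows. Since $\phi_0=0$, (27) and (28) imply

$$
\|\phi_k-\phi^\circ+B^k\phi^\circ\|\le\Delta\qquad(k\le K).\tag{29}
$$

*Step 2: A small singular value.* For a unit vector $\psi\in L^2(\rho)$, let $\varsigma(\psi)=\sup_{v\in\Omega}|\langle\psi,a(v)\rangle_\rho|$. The polynomial $A^*\psi\cdot\Psi$ has supremum on $\Omega$ between $|A^*\psi|$ and $p|A^*\psi|$. By Lemma 10, (11) and (13),

$$
b\,(\varsigma(\psi)-\delta)\le\|\tilde J^*\psi\|\le(\varsigma(\psi)+\delta)/b .\tag{30}
$$

Let $\mathcal P_n$ be the space of polynomials in $x$ of degree at most $n$ in each variable. If $\psi\perp\mathcal P_{n-1}$, then (10), applied in the variable $x$, gives $\varsigma(\psi)\le Ce^{-n/C}$.

Now let $\psi\in\mathcal P_n$. Expanding in Legendre polynomials shows that the monomial coefficients of $\psi$ have $\ell^1$-norm at most $C^n$. Since $\langle\psi,\psi\rangle_\rho=1$, some monomial $x^\alpha$ with $|\alpha|\le dn$ satisfies $|\langle\psi,x^\alpha\rangle_\rho|\ge C^{-n}$.

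Choose $j\in\{0,1\}$ so that $k=|\alpha|+j$ is odd. The expansion

$$
\tanh t=\sum_{l\ge0}\frac{2t}{t^2+\pi^2(l+\frac12)^2}
$$

shows that the $k$-th Taylor coefficient of tanh has modulus at least $(2/\pi)^{k+1}$. So the Taylor coefficient of $w^\alpha\eta^j$ in $v\mapsto\langle\psi,a(v)\rangle_\rho$ has modulus at least $C^{-n}$.

This function of $v$ is holomorphic and bounded by $C$ on the set in (9), and it is bounded by $\varsigma(\psi)$ on $\Omega$. The two-constants theorem [22, Thm. 4.3.7], applied in each variable in turn, bounds it by $C\varsigma(\psi)^{1/C}$ on a fixed polydisc around $0$. Cauchy's estimates then give $C^{-n}\le C^{k+1}\varsigma(\psi)^{1/C}$. Hence $\varsigma(\psi)\ge e^{-Cn}$.

Let $\lambda$ be the singular value of $\tilde J$ with index $\dim\mathcal P_n$, in decreasing order. By (30) and the min–max principle,

$$
b\,(e^{-Cn}-\delta)\le\lambda\le(Ce^{-n/C}+\delta)/b .
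$$

Take $n$ to be a sufficiently large constant multiple of $\log(NK)$, rounded up. Then

$$
(NK)^{-C}\le\lambda\le(NK)^{-1}.\tag{31}
$$

This step used only the first bound in (12).

*Step 3: The initial error along this mode.* Choose unit singular vectors $\psi$ and $e$ with $\tilde J^*\psi=\lambda e$. Then $e=T^*\xi$, where $\xi=A^*\psi/\lambda$. By (13), $|\xi|\ge1/\Lambda$.

The matrix

$$
TT^*=\frac1N\sum_i\Big(\Psi\Psi^\top+(c^i_0)^2\,\Psi'\Psi'^{\top}\Big)(v^i_0)
$$

does not depend on the signs of the $c_0^i$. Hence $\lambda$, $\psi$ and $\xi$ can be chosen as measurable functions of $(|c^i_0|,v^i_0)_i$. Condition on these variables, and assume the first bound in (12), which depends only on them. The signs are then independent and uniform. By the definition of $\phi^\circ$,

$$
\langle\phi^\circ,e\rangle=\xi\cdot\!\int\Psi\,d\nu-\frac1N\sum_i\operatorname{sign}(c^i_0)\,\tau_i,\qquad\tau_i=|c^i_0|\;\xi\cdot\Psi(v_0^i).
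$$

Here $\sum_i\tau_i^2\ge N|\xi|^2/C$ and $\max_i|\tau_i|\le p|\xi|$. By the Berry–Esseen theorem, the distribution function of this sum differs from a Gaussian one by at most $C\max_i|\tau_i|/(\sum_i\tau_i^2)^{1/2}$. So the conditional probability that $|\langle\phi^\circ,e\rangle|\le b^2N^{-1/2}$ is at most

$$
Cb^2\Lambda+Cp/\sqrt N\le b/2 .
$$

Thus, with probability at least $1-b/2-e^{-D}\ge1-N^{-\kappa_0}$, the event $\mathcal E$ holds and $|\langle\phi^\circ,e\rangle|>b^2N^{-1/2}$.

*Step 4: Conclusion.* The vector $e$ is an eigenvector of $B$ with eigenvalue at least $1-\lambda^2/\gamma$. By (31), $(1-\lambda^2/\gamma)^K\ge\frac12$. On the event of Step 3, (29) therefore gives, for all $k\le K$,

$$
|\langle\phi_k-\phi^\circ,e\rangle|\ge\tfrac12b^2N^{-1/2}-\Delta\ge\tfrac14b^2N^{-1/2}.
$$

Finally, $y-F(u_k)$ is within $2\delta$ of $\tilde J(\phi^\circ-\phi_k)$. Testing against $\psi$ and using (31),

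$$
\|y-F(u_k)\|_\rho\ge\tfrac14\lambda\,b^2N^{-1/2}-2\delta\ge(NK)^{-C}.
$$

Returning to the original units multiplies the left-hand side by $N^{1-\beta}\ge1$. ∎
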